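# When Should a Status Update Be Paused? A $K^{2/3}$ Threshold for the Age of Information over a Reliable Shared Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a monitoring system is considered in which $K$ devices sample at will and send multi-packet status updates over one channel, so as to minimize the sum of their average ages of information (AoI). The scheduler may pause an update, serve other devices, and resume it later. The question studied is how large the ratio $\Delta$ of the largest to the smallest update size must be before pausing is of any use. For a reliable channel, every optimal periodic schedule is shown to be pause-free up to $\Delta=(1-o(1))(4K/\pi)^{2/3}$, whereas some network with $\Delta=(1+o(1))(4K)^{2/3}$ must pause. For a reliable channel and $\Delta=o(K)$, the largest relative gain from pausing is shown to be
$$\Big(\frac{\Delta}{2K}\Big)^2\Big[\Big(1-\frac{4K}{\Delta^{3/2}}\Big)^{+}+o(1)\Big].$$
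For noisy channels, with sizes measured in expected airtime, a pause-free policy is given that is within a factor $1+14\sqrt\Delta/K+11(\Delta/K)^2$ of optimal.

**Index Terms.** Internet of things, age of information, multi-packet updates, preemption, scheduling.

## I. Introduction

Status updates in the Internet of Things (IoT) range from scalar readings to images, so devices that share a channel may need very different numbers of slots per update. Their timeliness is measured by the *age of information* (AoI) [2]. A long update sent in one piece makes every other device wait. If it is paused to let short updates through, it is older when it arrives.

Zhou and Saad [1] formulate AoI minimization with non-uniform update sizes as a Markov decision process in which an update may be continued, paused, or replaced in every slot. They prove that replacement has a threshold structure. Replacement for a single source is studied in [3]. The works in [4] and [5] develop index policies for unequal sizes under the assumption that updates are never paused. The closest work is that of Zhao, Tripathi, and Kadota [6], who treat the weighted AoI. They give a square-root lower bound, a randomized policy within a factor 3 of it, and a two-device example in which pausing helps. They also prove that, for identical devices, the best randomized policy without pauses is at least as good as the best slot-by-slot randomized policy.

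Related questions arise in data broadcast, where the square-root rule originates [7] and unequal lengths have been studied without and with preemption [8], [9]. The authors in [10] construct non-preemptive schedules with nearly prescribed periods when all jobs are short compared with all periods. For a reliable channel, this already indicates that the gain from pausing tends to zero when the size ratio $\Delta$ is $o(K)$. To our knowledge, it has not been determined when the gain is *exactly* zero for unequal sizes, or how it emerges as the sizes spread.

The main contribution of this paper is an answer to these questions for the model of [1] with one channel.

- For a reliable channel, optimal periodic schedules never pause until $\Delta$ is of order $K^{2/3}$, and this order is tight (Theorem 1). The range in which pausing can be forbidden at no cost thus grows with the network.
- For a reliable channel and $\Delta=o(K)$, we determine the worst-case gain to within $o((\Delta/K)^2)$. It has a sharp transition at $\Delta=(4K)^{2/3}$ (Theorem 2).
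- For arbitrary noisy channels, we give a policy that neither pauses nor discards received packets, and whose ratio to the optimum is $1+o(1)$ when $\Delta=o(K)$ (Theorem 3).

Section II presents the model. Section III studies the structure of optimal schedules, and Section IV determines the worst-case gain. Section V treats noisy channels, Section VI evaluates the thresholds numerically, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Monitoring Model

We use the model of [1] with one channel and untruncated ages. There are $K\ge2$ devices, and an update of device $k$ has $L_k\ge2$ packets. In each slot, at most one device sends one packet. It is received with probability $\lambda_k\in(0,1]$, independently of the past, and feedback is immediate.

A scheduled device either continues its current update or drops it and takes a fresh sample. An unscheduled device keeps its progress. Without loss of optimality, a device resamples until its first packet is received. Define
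$$s_k=L_k/\lambda_k,\qquad S=\sum_k\sqrt{s_k}.$$
Throughout, $\Delta$ is an upper bound on $s_{\max}/s_{\min}$. We often use $S\ge K\sqrt{s_{\min}}$. The network is *reliable* if all $\lambda_k=1$.

### B. Problem Formulation

Let $A_k(t)$ be the time, at the beginning of slot $t$, since the last completely received update of device $k$ was sampled. A policy may be randomized and history-dependent. Its average AoI is
$$\bar A=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\sum_{k=1}^K\mathbb E[A_k(t)].\tag{1}$$

**Definition 1.** A delivered update is *paused* if its device is not scheduled in some slot between its first and last received packets. A policy is *pause-free* if it pauses no update.

Let $\bar A^*$ and $\bar A_{\rm pf}$ be the infima of (1) over all policies and over pause-free policies. The *gain from pausing* is
$$\gamma=\bar A_{\rm pf}/\bar A^*-1.\tag{2}$$
Let $G(K,\Delta)$ be the supremum of $\gamma$ over reliable networks with $K$ devices and size ratio at most $\Delta$.

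## III. Structural Properties of Optimal Schedules

In Sections III and IV the network is reliable. We regard slots as unit intervals and count slots spent on dropped updates as idle. A *schedule* is a periodic assignment of slots to delivered updates in which every device appears.

**Lemma 1.** The value $\bar A^*$ is attained by a schedule, and $\bar A_{\rm pf}$ is attained by a pause-free schedule.

*Proof:* See Appendix A. ∎

Consider an update $U$ of size $L$ that starts at time $r$ and finishes at time $f$. Its *span* is $[r,f]$. Let $r^-$ be the start of the previous update of the same device, and let $f^+$ be the finish of the next one. Define
$$g=r-r^-,\qquad h=f^+-f,\qquad z=f-r-L.$$
Thus $U$ is paused if and only if $z>0$.

Let ages grow linearly within slots. The *area* of a schedule is the integral of the total age over a period $H$, and its *cost* is $\theta=\text{area}/H=\bar A+K/2$. Summing the trapezoids between deliveries gives
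$$H\theta=\sum_U\Big[\frac{g^2}2+g(L+z)\Big]=\sum_U\Big[\frac{h^2}2+h(L+z)\Big],\tag{3}$$
where the sums run over one period. For each device, $\sum g=\sum h=H$.

Every modification below is made once per period, and we first replace the period by a large multiple of itself. In particular, for every $U$, each device has an update in the period that does not lie within the span of $U$.

**Lemma 2.** Every optimal schedule is *nested*: if the spans of two updates overlap, then one update lies between two consecutive packets of the other.

*Proof:* Suppose that $U$ starts before $V$ and has a packet in the span of $V$. Exchange that packet with the first packet of $V$. Then $V$ starts strictly later and finishes at the same time, while $U$ starts at the same time and finishes no later. The area strictly decreases, a contradiction. ∎

Next, we bound the cost of removing the pauses of one update.

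**Lemma 3.** Let $U$ be a paused update in a nested schedule. The slots in its span can be rearranged so that $U$ becomes contiguous, every other update is translated rigidly, and the schedule stays nested. The area changes by at most
$$\min\Big\{\frac{KL^2}{2},\ \zeta\Big(\frac{L^2}{4L_{\min}}-\sqrt{gh}\Big)\Big\}\tag{4}$$
for some $\zeta\in(0,z]$.

*Proof:* See Appendix B. ∎

We call this operation *compacting* $U$. By (4), an optimal schedule can pause $U$ only if $gh$ is small. The next lemma limits how small it can be, for each outermost update and not only on average.

**Lemma 4.** In an optimal schedule, every update that does not lie inside another update satisfies
$$gh\ge L\Big(\frac{(K-1)^2L_{\min}}{\pi^2}-KL_{\max}\Big).\tag{5}$$

*Proof:* See Appendix C. ∎

**Theorem 1.** Consider reliable networks with $K$ devices.

(a) If $\Delta<4$, or if
$$\Delta^3+16K\Delta<\Big(\frac{4(K-1)}{\pi}\Big)^2,\tag{6}$$
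then every optimal schedule is pause-free. In particular, $G(K,\Delta)=0$.

(b) If $K\ge3$ and $\Delta$ is an integer with $\Delta^3-16K\Delta\ge(4K)^2$, then $\gamma>0$ for the network with $K-1$ devices of size $2$ and one of size $2\Delta$.

*Proof:* If an optimal schedule has a paused update, then it has an outermost one. By Lemma 3, this update satisfies $L^4\ge16L_{\min}^2gh$. Since $g,h\ge L$, we get $\Delta\ge4$. By (5), we also get $\Delta^3\ge16(K-1)^2/\pi^2-16K\Delta$. This proves (a). For (b), see Appendix D. ∎

The exponent has a simple interpretation. Take the small size as the unit. Placing one small update in the middle of a large one saves the small device an area $\Delta^2/4$. It also makes the large update older by one unit until the next delivery of that device, which is about $K\sqrt\Delta$ later. The two effects balance at $\Delta^{3/2}=4K$.

## IV. Worst-Case Gain from Pausing

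### A. Removing All Pauses

Define the *excess* of a schedule as $\mathcal E=\theta-S^2/2-\sum_kL_k$. Let $\mathcal E^*$ and $\mathcal E_{\rm pf}$ be its minima over all schedules and over pause-free schedules.

For an update of size $L$, put $T=S\sqrt L$. Substituting $g^2=2Tg-T^2+(g-T)^2$ into (3) and using $\sum_UL\le H$ gives
$$H\mathcal E\ge\sum_U\Big[\frac{(g-T)^2}{2}+gz\Big],\tag{7}$$
and likewise with $h$ in place of $g$. In particular, $\bar A^*\ge S^2/2$, so that $\gamma\le2(\mathcal E_{\rm pf}-\mathcal E^*)/S^2$.

**Lemma 5.** Let $\eta=\Delta^{3/2}/(4K)$. For every $\varepsilon\in(0,1)$,
$$\mathcal E_{\rm pf}\le\Big(1+\frac{4\Delta}{\varepsilon^2K}\Big)\max\Big\{1,\frac{\eta}{1-\varepsilon}\Big\}\,\mathcal E^*.\tag{8}$$

*Proof:* See Appendix E. ∎

### B. Constructing Pause-Free Schedules

For a set $I$ of devices, let $S_I=\sum_{k\in I}\sqrt{L_k}$, and let $\mathcal E(I)$ be the value of $\mathcal E_{\rm pf}$ for the network formed by $I$ alone.

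**Lemma 6.** Partition $I$ into nonempty sets $I_c$, and put $\sigma_c=S_{I_c}/S_I$. Let $\bar L_c$ be the largest size in $I_c$ and $\underline L$ the smallest size in $I$. Then
$$\mathcal E(I)\le\sum_c\Big[\frac{\mathcal E(I_c)}{\sigma_c}+\min\Big\{\frac{\bar L_c^2}{8\underline L},\ \frac{|I|\sigma_c\bar L_c}{2}\Big\}\Big].\tag{9}$$

Applying this bound to groups of similar sizes yields the following estimates.

**Lemma 7.** Every reliable network satisfies
$$\frac{2\mathcal E_{\rm pf}}{S^2}\le\frac{4\sqrt\Delta}{K}+\frac{4\Delta^2}{15K^2}.\tag{10}$$
Moreover, as $K\to\infty$, uniformly over reliable networks and $\Delta\ge K^{2/3}$,
$$\frac{2\mathcal E_{\rm pf}}{S^2}\le(1+o(1))\Big(\frac{\Delta}{2K}\Big)^2.\tag{11}$$

*Proof of Lemmas 6 and 7:* See Appendix F. ∎

**Theorem 2.** (a) If $K\to\infty$ and $\Delta=o(K)$, then
$$G(K,\Delta)=\Big(\frac{\Delta}{2K}\Big)^2\Big[\Big(1-\frac{4K}{\Delta^{3/2}}\Big)^++o(1)\Big].\tag{12}$$

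(b) For every $K$, if $\eta=\Delta^{3/2}/(4K)<1$, then $G(K,\Delta)\le 82/((1-\eta)^2K)$.

*Proof:* See Appendix G. ∎

For $\Delta=cK^{2/3}$ with $c$ fixed and $K$ large, the worst-case gain is therefore zero if $c<(4/\pi)^{2/3}$, is $O(1/K)$ if $c<4^{2/3}$, and is $\Theta(K^{-2/3})$ if $c>4^{2/3}$. The proof shows that (12) is attained by networks with two sizes, using a schedule that pauses each large update once, at its midpoint.

## V. IoT Monitoring System with Noisy Channels

Suppose first that all $\lambda_k=\lambda$. A schedule can be run by repeating each packet until it is received and replacing each idle slot by a geometric wait of mean $1/\lambda$. Each original slot then lasts an independent geometric time $X$. If a device had age $a$ in that slot, it now accumulates the expected age
$$\mathbb E[X(X+1)/2]+(a-1)/\lambda^2=a/\lambda^2.$$
Hence the average AoI is divided by exactly $\lambda$, and Theorems 1 and 2 carry over *within this class of cyclic policies*.

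We now allow arbitrary $\lambda_k$ and compare with all adaptive policies. For $c=0,1,\dots$, let $\bar s_c=4^{-c}s_{\max}$, and let class $c$ contain the devices with $s_k\in(\bar s_c/4,\bar s_c]$. Empty classes are ignored. Put $S_c=\sum_{k\in c}\sqrt{s_k}$ and $\sigma_c=S_c/S$. The following policy applies start-time fair queueing [11] to the classes. Fair queueing was used for data broadcast in [12].

**Algorithm 1 (pause-free scheduling).**

1. Draw independent phases $\phi_k$ uniformly from $[0,1)$. Let $N_k$ count the updates delivered by device $k$, and let $Y_c$ count the slots used by class $c$.
2. Choose the class that minimizes $Y_c/\sigma_c$, breaking ties by index.
3. In this class, choose the device that minimizes $(N_k+\phi_k)\sqrt{s_k}$.
4. Serve this device until a fresh update is delivered, and return to Step 2.

**Theorem 3.** For arbitrary $\lambda_k\in(0,1]$, the average AoI of Algorithm 1 satisfies
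$$\bar A\le\frac{S^2}{2}+7S\sqrt{s_{\max}}+\frac{16s_{\max}^2}{3s_{\min}}\le\Big(1+\frac{14\sqrt\Delta}{K}+\frac{11\Delta^2}{K^2}\Big)\bar A^*.\tag{13}$$

*Proof:* See Appendix H. ∎

For $\Delta\ge(4K)^{2/3}$, this gives $\gamma\le15(\Delta/K)^2$. By Theorem 2, the worst-case gain over all networks, noisy or not, is thus $\Theta((\Delta/K)^2)$ when $\Delta=o(K)$ and $\Delta\ge(1+\varepsilon)(4K)^{2/3}$ for a fixed $\varepsilon>0$.

## VI. Numerical Results

The table evaluates Theorem 1 for integer $\Delta$ on a reliable channel.

| $K$ | Pausing never helps for $\Delta\le$ | $(4K)^{2/3}$ | Pausing helps in some network at $\Delta=$ |
|---|---|---|---|
| 100 | 9 | 54 | 65 |
| 1,000 | 74 | 252 | 274 |
| 10,000 | 448 | 1,170 | 1,216 |

For example, with 1,000 devices whose sizes are arbitrary integers between 2 and 148, no optimal schedule pauses an update.

## VII. Conclusion

We have shown that, on one reliable channel, pausing first reduces the sum AoI at a size ratio of order $K^{2/3}$, and that its worst-case gain has a sharp transition at $(4K)^{2/3}$. Between $(4K/\pi)^{2/3}$ and this transition, we have bounded the gain but have not proved that it is zero. We conjecture that it is zero up to $(1-o(1))(4K)^{2/3}$. For adaptive policies over noisy channels, we have proved a bound on the gain and no exact optimality. Weighted ages and multiple channels are left for future work.

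## Appendix A: Proof of Lemma 1

We use a finite-state argument of the kind used for maintenance scheduling in [13]. The two classes of policies are treated together. In the pause-free class, an update is dropped automatically when its device is not scheduled.

Truncate the ages at the devices and at the destination at $\hat A$. The system is then deterministic with finitely many states. Hence the truncated average AoI of any policy is at least the least mean cost of a cycle in the state graph. Fix such a cycle. If $\hat A$ exceeds the average AoI of round robin, every device delivers an update on this cycle, so repeating it gives a schedule. It suffices to show that, for large $\hat A$, no age in this schedule reaches $\hat A$.

Suppose that device $k$ has age at least $\hat A$ at an integer time $t$. Choose an integer $x$ within $L_{\max}$ of $t-\hat A/2$. In the pause-free class, choose it outside the interior of every span. Insert $L_k$ new slots at $x$, carrying a fresh update of $k$. If $k$ has an update in progress at $x$, make the slots of that update idle.

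The new slots cost at most $KL_k\hat A$. In the old slots, each truncated age rises by at most $L_k$, and only during the $\hat A$ slots after $x$. This costs at most another $KL_k\hat A$. Between $x$ and $t$, device $k$ saves at least $(\hat A/2-2L_{\max})^2$. For large $\hat A$, the total truncated age per period decreases while the period increases, a contradiction. ∎

## Appendix B: Proof of Lemma 3

The construction is a local form of $\alpha$-point rounding [14]. Choose $\nu$ uniformly from $\{1,\dots,L\}$ and gather the packets of $U$ around its $\nu$th packet, keeping the order of all other slots.

Each of the $z$ other slots in the span is preceded by $\alpha L$ packets of $U$, for some $\alpha\in(0,1)$. It moves by
$$\xi(\alpha)=L(\mathbb 1\{\nu\le\alpha L\}-\alpha),$$
which has mean zero. By nestedness, all slots of an update inside $U$ have the same $\alpha$, so that update moves rigidly. No update enters the span of another, and the schedule stays nested.

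*The device of $U$.* Suppose that $X$ slots move earlier and $Y$ slots move later. Then $U$ starts $X$ later and finishes $Y$ earlier, so its device saves the area $hX+gY+XY$. Since $2\sqrt{\alpha(1-\alpha)}\ge4\alpha(1-\alpha)$, the expected saving is at least
$$\sum_{\rm slots}\big[(1-\alpha)h+\alpha g\big]\ge\zeta\sqrt{gh},\qquad\zeta:=\sum_{\rm slots}4\alpha(1-\alpha)\in(0,z].$$

*The other devices.* Suppose that a device has updates inside $U$ at $\alpha_1\le\dots\le\alpha_p$. Its two neighboring updates do not move, so we assign them $\alpha_0=0$ and $\alpha_{p+1}=1$. Put $\delta_i=\alpha_{i+1}-\alpha_i$. The corresponding gap $g$ changes by a variable with mean zero and variance $L^2\delta_i(1-\delta_i)$. By (3), the expected area of this device increases by
$$\frac{L^2}2\sum_{i=0}^p\delta_i(1-\delta_i)=L^2\sum_{i<j}\delta_i\delta_j\le\min\Big\{\frac{L^2}{2},\ L^2\sum_{i=1}^p\alpha_i(1-\alpha_i)\Big\}.$$

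Every update has at least $L_{\min}$ slots, so the total expected increase is at most $\min\{KL^2/2,\ \zeta L^2/(4L_{\min})\}$. Thus (4) holds in expectation, and hence for some $\nu$. ∎

## Appendix C: Proof of Lemma 4

Call a pair of times $u<t$ *stale* for device $i$ if $[u,t]$ contains no complete update of $i$. Let $a_i(x)$ be the age of $i$ at time $x$. Let $b_i(x)$ be the time from $x$ to the finish of the first update of $i$ that starts at or after $x$. The stale pairs ending at $x$ and those starting at $x$ have linear measures $a_i(x)$ and $b_i(x)$, respectively. The area is the measure of the stale pairs per period, summed over the devices.

Let $\theta^*$ be the optimal cost. Every schedule satisfies $\text{area}-\theta^*H\ge0$, with equality for the given one. Define
$$P(x)=\sum_i\big(a_i(x)+b_i(x)\big)-\theta^*.$$
Let $U$ be the given update and $k$ its device. Among the left endpoints of the slots of $U$, let $x$ minimize $P$. By Lemma 2, and since $U$ is outermost, no other update is in progress at $x$.

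*Step 1: insertion.* For $j\ne k$, insert $L_j$ new slots at $x$, carrying an update of $j$. Each device $i$ gains stale pairs with an endpoint in the new slots, of measure $L_j(a_i+b_i)+L_j^2/2$, where $a_i,b_i$ are evaluated at $x$. Device $j$ loses its stale pairs with $u<x<t$, of measure $a_jb_j$. Optimality gives $0\le L_jP(x)+KL_j^2/2-a_jb_j$, and hence
$$a_jb_j\le qL_j,\qquad q:=P(x)+KL_{\max}/2.$$

*Step 2: packing.* Put $c=\sqrt{qL_{\min}}$ and $\psi(y)=1/(1+y^2/c^2)$. For $a,b>0$,
$$\frac1{1+a^2}+\frac1{1+b^2}=\frac{2+a^2+b^2}{1+a^2b^2+a^2+b^2}\ge\min\Big\{1,\frac1{ab}\Big\}.$$
This is clear if $ab\le1$. Otherwise, $a^2+b^2\ge2ab$ shows that the fraction is at least $2/(1+ab)\ge1/(ab)$. By Step 1, it follows that $L_j[\psi(a_j)+\psi(b_j)]\ge L_{\min}$.

The last completed update of $j$ occupies $L_j$ slots in $[x-a_j,x]$, and these slots are disjoint for different $j$. Since $\psi$ is decreasing,
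$$\sum_{j\ne k}L_j\psi(a_j)\le\int_0^\infty\psi(y)\,dy=\frac{\pi c}2.$$
The same holds for the $b_j$. Therefore $(K-1)L_{\min}\le\pi c$, that is, $q\ge(K-1)^2L_{\min}/\pi^2$.

*Step 3: deletion.* Let $Z$ be the union of the slots of $U$. Making them idle creates the stale pairs $(r^-,r]\times[f,f^+)$, of measure $gh$. Cutting $Z$ out of the time axis then removes all stale pairs with an endpoint in $Z$. Their measure is at least $\int_Z\sum_i(a_i+b_i)-KL^2/2$.

Within a slot, $a_i+b_i$ is at least its value at the left endpoint. Optimality therefore gives $0\le gh-LP(x)+KL^2/2$, so that $gh\ge L(q-KL_{\max})$. With Step 2, this proves (5). ∎

## Appendix D: Two-Size Networks and Proof of Theorem 1(b)

Consider $n$ small devices of size $2$ and $m$ large devices of size $2\Delta$. We measure time and cost in units of two slots.

Suppose that the small updates are unpaused, start at times $t_i$, and visit the small devices cyclically, with $N$ of them per period. Write $t_i-t_{i-n}=n+Y_i$. Since $\sum_iY_i=n(H-N)$, (3) shows that the small devices cost
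$$\frac{n^2}2+n+\frac1{2H}\Big[n^2(H-N)+\sum_iY_i^2\Big].\tag{14}$$

In any pause-free schedule, relabeling the small updates cyclically cannot increase the cost, because the destination then always holds the $n$ most recent ones. Suppose that there are $\rho H$ large updates per period. Each lies in $n$ of the intervals $[t_{i-n},t_i]$, so the bracket in (14) is at least $\rho HQ$, where $Q=n^2\Delta+n\Delta^2$. By (3) and the Cauchy–Schwarz inequality, the large devices cost at least $m^2/(2\rho)+m\Delta$. Minimizing over $\rho$, every pause-free schedule has
$$\theta\ge\frac{n^2}2+n+m\Delta+m\sqrt Q.\tag{15}$$

For Theorem 1(b), take $m=1$, $n=K-1$, and $\tau=\lfloor\sqrt Q\rfloor$. The hypothesis gives $\Delta^3-4\Delta\ge16n(n+\Delta)$, and hence $\Delta^2>4\sqrt Q+2$. It also gives $\Delta\ge5$. As $n\ge2$, we have $n\Delta\ge n+\Delta+3$, and so $\tau\ge n+\Delta+1$.

Serve the small devices cyclically without idling. Once every $\tau$ units, send the large update in two halves separated by one small update. No interval $[t_{i-n},t_i]$ meets two large updates, so each large update contributes $(n-1)\Delta^2+2(\Delta/2)^2$ to $\sum Y_i^2$. The total cost is
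$$\frac{n^2}2+n+\frac{Q-\Delta^2/2}{2\tau}+\frac\tau2+\Delta+1.$$
Since $Q/(2\tau)+\tau/2\le\sqrt Q+1/(2\tau)$, this is below the bound (15) by at least $(\Delta^2-4\tau-2)/(4\tau)>0$. ∎

## Appendix E: Proof of Lemma 5

Call an update *regular* if $\min\{g,h\}\ge(1-\varepsilon)T$. By the two forms of (7), the irregular updates in a schedule of excess $\mathcal E$ have total size at most $4H\mathcal E/(\varepsilon^2S^2)$. Hence
$$\sum_{\rm irregular}\frac{KL^2}{2}\le\frac{2\Delta}{\varepsilon^2K}H\mathcal E.\tag{16}$$

Start from an optimal schedule. As long as some paused update is regular both in the optimal schedule and in the current one, compact it. Compacting does not change $z$ for any other update. Since $L^2/(4L_{\min})\le\eta T$, Lemma 3 shows that each step adds an area of at most $(\eta-1+\varepsilon)^+zT$.

By (7) for the optimal schedule, the compacted updates satisfy $(1-\varepsilon)\sum zT\le H\mathcal E^*$. The process therefore ends with excess at most $\kappa\mathcal E^*$, where $\kappa=\max\{1,\eta/(1-\varepsilon)\}$.

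Each remaining paused update is irregular in the optimal schedule or in the schedule just obtained. Compact all of them, using the first bound in (4). Applying (16) to these two schedules shows that the excess grows by at most $4\Delta\kappa\mathcal E^*/(\varepsilon^2K)$. ∎

## Appendix F: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* For a pause-free schedule of $I$, put $\Gamma=\sum_Ug^2/(2H)$. By (3), its excess is $\Gamma-S_I^2/2$. Take an optimal pause-free schedule for each $I_c$, with value $\Gamma_c$ and period $H_c$. For now, let the $\sigma_c$ be any positive rationals with sum one.

Regard schedule $c$ as a sequence of items, each an update or an idle slot. Let $W_c(x)$ be the item boundary nearest to $x$. Draw independent offsets $\omega_c$ uniformly from $[0,H_c)$. Give an item with midpoint $x$ the key $(x-\omega_c)/\sigma_c$, and serve all items in order of their keys. The result is periodic and pause-free. An update of schedule $c$ with key $v$ and size $L$ starts at
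$$\sigma_cv+\omega_c-\frac L2+\sum_{c'\ne c}W_{c'}(\sigma_{c'}v+\omega_{c'}).$$
A gap $g$ of schedule $c$ thus becomes $d+\sum_{c'\ne c}\chi_{c'}$, where $d=g/\sigma_c$ and
$$\chi_{c'}=W_{c'}(x+y)-W_{c'}(x)-y,\qquad y=\sigma_{c'}d,$$
with $x$ uniform modulo $H_{c'}$. Given $\omega_c$, the $\chi_{c'}$ are independent with mean zero. We claim that
$$\mathbb E\chi_{c'}^2\le\min\{\bar L_{c'}^2/4,\ y\bar L_{c'}\}.\tag{17}$$

The second bound follows by taking expectations in $(\chi_{c'}+y)(\bar L_{c'}-\chi_{c'})\ge0$. For the first, let $F(x)=(x-W_{c'}(x))^2/2$. This function is continuous and periodic, with values in $[0,\bar L_{c'}^2/8]$. As a function of $x$, $\chi_{c'}$ has the periodic primitive $\Phi(x)=F(x)-F(x+y)$, and its total variation per period is at most $2H_{c'}$. Integration by parts over a period gives
$$\int\chi_{c'}^2\,dx=-\int\Phi\,d\chi_{c'}\le\frac{H_{c'}\bar L_{c'}^2}{4}.$$

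Per unit time, there are at most $1/\underline L$ updates, and the values $d$ of each device sum to one. By (17), some choice of offsets therefore gives
$$\Gamma\le\sum_c\Big[\frac{\Gamma_c}{\sigma_c}+\min\Big\{\frac{\bar L_c^2}{8\underline L},\ \frac{|I|\sigma_c\bar L_c}2\Big\}\Big].$$
By continuity, this bound on the optimal $\Gamma$ also holds for $\sigma_c=S_{I_c}/S_I$. Subtracting $S_I^2/2$ gives (9). ∎

*Proof of Lemma 7.* A single device has excess zero, so partitioning $I$ into single devices gives $\mathcal E(I)\le|I|\max_{k\in I}L_k/2$. In particular,
$$\mathcal E(I)/S_I\le\sqrt\ell\quad\text{if all sizes in $I$ lie in }(\ell/4,\ell].\tag{18}$$
Applying (9) to the classes with $\ell=4^{-c}L_{\max}$, $c\ge0$, yields
$$\mathcal E_{\rm pf}\le2S\sqrt{L_{\max}}+\frac{2L_{\max}^2}{15L_{\min}},$$
which implies (10).

For (11), fix $\varepsilon\in(0,1)$, and let $B$ be the set of the $m$ devices with $L_k>\varepsilon^2L_{\max}$. Split $B$ into at most $q=\lceil m^{2/3}\rceil$ cells, in each of which $\sqrt{L_k}$ varies by at most $\sqrt{L_{\max}}/q$. Round robin on a cell $C$ has excess
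$$\frac12\sum_{i<j\in C}\big(\sqrt{L_i}-\sqrt{L_j}\big)^2\le\frac{|C|^2L_{\max}}{4q^2}.$$
Since $S_C\ge\varepsilon|C|\sqrt{L_{\max}}$, (9) gives
$$\frac{\mathcal E(B)}{S_B}\le\sqrt{L_{\max}}\Big(\frac m{4\varepsilon q^2}+\frac q{8\varepsilon^3m}\Big)\le\varepsilon\sqrt{L_{\max}}$$
whenever $m\ge m_0$, where $m_0$ depends only on $\varepsilon$.

Now apply (9) to the whole network. Use the classes in (18) with $\ell=4^{-c}\varepsilon^2L_{\max}$ for the devices outside $B$. If $m\ge m_0$, use $B$ as one further part. Otherwise, use its devices as separate parts and take the second term of the minimum for them. In both cases,
$$\frac{2\mathcal E_{\rm pf}}{S^2}\le\frac{6\varepsilon\sqrt\Delta}K+(1+2\varepsilon^4)\Big(\frac\Delta{2K}\Big)^2+\frac{m_0\Delta^{3/2}}{K^2}.$$
For $\Delta\ge K^{2/3}$, the first term is at most $6\varepsilon(\Delta/K)^2$, and the last is $o((\Delta/K)^2)$. As $\varepsilon$ is arbitrary, (11) follows. ∎

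## Appendix G: Proof of Theorem 2

For (b), use (8) with $\varepsilon=1-\eta$, then $\mathcal E^*\le\mathcal E_{\rm pf}$ and (10). Since $\Delta^{3/2}<4K$,
$$\gamma\le\frac{4\Delta}{(1-\eta)^2K}\Big(4+\frac{16}{15}\Big)\frac{\sqrt\Delta}K\le\frac{82}{(1-\eta)^2K}.$$

For (a), if $\Delta\le K^{2/3}$ and $K$ is large, then (6) holds and $G=0$. We may therefore assume $\Delta\ge K^{2/3}$.

*Upper bound.* Taking $\varepsilon=(\Delta/K)^{1/3}$ in (8) gives $\mathcal E^*\ge(1-o(1))\min\{1,1/\eta\}\mathcal E_{\rm pf}$. Hence
$$\gamma\le\frac{2\mathcal E_{\rm pf}}{S^2}\big[(1-1/\eta)^++o(1)\big],$$
and (11) gives the upper bound in (12).

*Lower bound.* Decreasing $\Delta$ by a factor $1-o(1)$, we may assume that $\Delta=4m^2$ for an integer $m$. Use the network and the units of Appendix D, with $n=K-m$. For each large device in turn, send one round of small updates, half of the large update, another round of small updates, and the remaining half.

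Small updates then have $g=n+\Delta/2$. Large updates have $g=m(2n+\Delta)$ and $z=n$. By (3), the cost is
$$\frac{n^2}2+n+m\Delta+\frac{n\Delta}2+\frac{\Delta^2}8+\frac{n\sqrt\Delta}2=(1+o(1))\frac{K^2}{2}.$$
In (15), we have
$$m\sqrt Q=\frac{n\Delta}{2}\sqrt{1+\frac\Delta n}\ge\frac{n\Delta}2+\frac{\Delta^2}4-\frac{\Delta^3}{16n}.$$
Thus pausing saves at least
$$\frac{\Delta^2}8\Big(1-\frac{4n}{\Delta^{3/2}}-\frac\Delta{2n}\Big).$$
Since $\bar A^*\le(1+o(1))K^2/2$ in these units and $G\ge0$, the lower bound in (12) follows. ∎

## Appendix H: Proof of Theorem 3

The service times of different updates are independent. For device $k$, a service time $X$ is negative binomial, with $\mathbb EX=s_k$ and $\mathbb EX^2\le(1+1/L_k)s_k^2\le\frac32s_k^2$. Each class serves its updates in order of the tags $(i+\phi_k)\sqrt{s_k}$, $i\ge0$. The resulting sequences of different classes are independent.

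Fix a device $k$ in class $c$, and put $T_k=S\sqrt{s_k}$. Let $t_i$ be the time at which its $i$th service begins, $X_i$ the length of that service, and $v_i$ the value of $Y_c/\sigma_c$ at time $t_i$.

*Within the class.* The quantity $\sigma_c(v_{i+1}-v_i)$ is the total service time of the tags in a half-open interval of length $\sqrt{s_k}$. Given $\phi_k$, the numbers $n_j$ of such tags of the devices $j\in c$ are independent, with mean $\sqrt{s_k/s_j}$. Each takes at most two adjacent integer values, so $\operatorname{Var}n_j\le\mathbb En_j$. The total therefore has mean $S_c\sqrt{s_k}$ and variance at most $\frac32\sum_js_j^2\,\mathbb En_j\le\frac32\bar s_cS_c\sqrt{s_k}$. Hence
$$\mathbb E[v_{i+1}-v_i]=T_k,\qquad\operatorname{Var}(v_{i+1}-v_i)\le\frac{3\bar s_cT_k}{2\sigma_c}.$$

*Between classes.* We have $t_i=v_i+R_i$, where $R_i=\sum_{c'\ne c}(Y_{c'}-\sigma_{c'}v_i)$ is evaluated at time $t_i$. By Step 2 of the algorithm, each term is nonnegative and is at most the residual service time at position $\sigma_{c'}v_i$ in the sequence of class $c'$.

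This position is independent of that sequence. Given the past of the sequence, the residual time is stochastically at most a full service time of the device being served. Minkowski's inequality gives
$$\mathbb ER_i^2\le\frac32\Big(\sum_{c'}\bar s_{c'}\Big)^2\le\frac83s_{\max}^2.$$
Since $R_i\ge0$, the gap $g_i=t_{i+1}-t_i$ satisfies
$$\mathbb E(g_i-T_k)^2\le V_k:=\frac{3\bar s_cT_k}{\sigma_c}+\frac{32}3s_{\max}^2.$$

*The average age.* The $i$th sample is taken no earlier than $t_i$. The expected area of device $k$ up to time $t_N+X_N$ is therefore at most
$$\sum_{i<N}\mathbb E\Big[\frac{g_i^2}2+g_iX_{i+1}\Big]+O(1)\le N\Big(\frac{T_k^2}2+T_ks_k+\frac{V_k}2\Big)+O(1).$$
Here we used the independence of $X_{i+1}$ and $g_i$, and $\sum_{i<N}\mathbb Eg_i=NT_k+O(1)$.

For a horizon $H$, take $N=\lceil(1+\varepsilon)H/T_k\rceil$. Given the phases, $\sigma_cv_N$ is a sum of $\Theta(N)$ independent service times with total mean $\sigma_cNT_k+O(1)$. A Chernoff bound shows that $\Pr[t_N<H]\le\Pr[v_N<H]$ is exponentially small in $H$, and the area up to $H$ is always $O(H^2)$. Letting $H\to\infty$ and then $\varepsilon\to0$, the average age of device $k$ is at most $T_k/2+s_k+V_k/(2T_k)$.

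The first inequality in (13) follows by summing over $k$, since
$$\sum_kT_k=S^2,\quad\sum_ks_k\le S\sqrt{s_{\max}},\quad\sum_c\sum_{k\in c}\frac{\bar s_c}{\sigma_c}\le4S\sqrt{s_{\max}},\quad\sum_k\frac1{T_k}\le\frac1{s_{\min}}.$$

*The lower bound.* The square-root bound of [6], [7] remains valid when updates may be dropped. Under any policy, let $N_k$ count the deliveries of device $k$ in $H$ slots. Its ages sum to at least $H^2/(2(N_k+1))$, where we take the initial ages to be positive. Each delivery needs $L_k$ received packets, so $\sum_ks_k\mathbb EN_k\le H$. Jensen's inequality and the Cauchy–Schwarz inequality give $\bar A^*\ge S^2/2$. Together with $S\ge K\sqrt{s_{\min}}$, this proves the second inequality in (13). ∎
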